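# The Price of Truthful Dropout without a Clean Forward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization theory of Mou, Zhou, Gao and Wang (2018) requires dropout to be unbiased, and their truthful dropout achieves this by first evaluating the whole network. We study what is possible when dropped weights cannot be read. The results are worst-case bounds for ReLU networks of width $p$ whose weights are dropped independently at a fixed rate $q$.

Suppose the input dimension is at least a large constant times $\log p$, and measure mean squared error relative to the variance bound of truthful dropout. With one hidden layer, the best ratio is $\Theta(p/\log p)$, without any norm assumption. With two or more hidden layers it is $(1-o(1))p$, which is also attained by always returning zero. For normalized one-hidden-layer networks whose input dimension is much larger than $\log p$, the optimal root mean squared error is $(1+o(1))\frac{\beta}{2}\sqrt{q/((1-q)\log p)}$, where $\beta$ is Bernstein's constant. We also construct deep networks on which any nontrivial bias guarantee costs variance exponential in almost all the weights. Finally, we determine, up to constant factors, how closely the training loss of a one-hidden-layer network can follow its test loss.

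## 1. Introduction

Dropout trains a randomly thinned network and predicts with the complete one (Hinton et al., 2012; Wan et al., 2013). Rescaling the surviving weights preserves the mean of a linear unit, but not of a ReLU unit. The resulting bias can even make the dropout penalty negative (Helmbold & Long, 2017). Ma et al. (2017) reduce it by penalizing the difference between the two networks.

Mou et al. (2018) remove the bias by changing the algorithm. For an unbiased perturbation, the expected squared loss equals the clean loss plus a variance. They use this variance as an offset in a Rademacher complexity and obtain a fast rate for one hidden layer. To ensure unbiasedness, their *truthful dropout* computes every clean activation and randomly reflects the noisy activation around it. Dropped weights therefore still affect the output.

This raises a question about how far their approach can be improved. Can a better correction achieve small bias and comparable variance from the surviving weights alone? We call such a correction a *mask-only rule*.

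Unbiasedness by itself is attainable. Manita et al. (2022) represent any network exactly as the expectation of a linear combination of masked subnetworks, and reduce the variance by averaging copies. Their identity leaves open how much variance is necessary. Yao (2026) bounds the size of dropout networks that approximate Sobolev functions. There the network is designed for the noise, whereas a training rule must work for the network it is given.

The closest methods come from estimation of nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011). Cai and Low estimate the average absolute value of $p$ Gaussian means. They find the exact constant for means in a fixed interval, and the error order $1/\sqrt{\log p}$ for unrestricted means. We use their strategy of turning best approximation into two hard priors. Their estimators do not transfer to dropout, because the law and the scale of dropout noise depend on weights that the rule cannot see.

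### 1.1. Our Contribution

Throughout, the dropout rate is fixed and $d$ is the input dimension.

1. In Section 3, for $d\ge C\log p$, we construct two ensembles of one-hidden-layer networks with outputs near $+1$ and $-1$. Truthful dropout has variance $O(\log p/p)$ on both, yet their surviving weights are nearly identical in distribution (Proposition 1).

2. In Section 4, we prove lower bounds for all mask-only rules, together with matching or nearly matching rules. With one hidden layer, exact unbiasedness costs a factor $(1-q)^{-d}$ in variance, up to a factor $O(d^2)$ (Theorem 1). For normalized networks with large input dimension, we find the trade-off between bias and error with its leading constant (Theorem 2). Theorem 3 gives the norm-free answer at every depth for $d\ge C\log p$. Theorem 4 gives the exponential example, with more than 40 hidden layers.

3. In Section 5, we return to generalization. For one hidden layer and $d\ge C\log p$, consider bounded networks on which the variance bound of truthful dropout is $O(1/p)$. Every mask-only rule incurs either a penalty or a generalization gap of order at least $1/\sqrt{\log p}$ on some such network, at every sample size (Theorem 5).

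Proofs are given in the Appendix.

## 2. Preliminaries

**Notation.** Fix $q\in(0,1)$ and put $\rho=1-q$ and $\kappa=q/\rho$. Positive constants $c,C$, and those implicit in asymptotic notation, depend only on $q$ unless stated otherwise. We write $[t]_+=\max(t,0)$, use $\circ$ for entrywise operations, and let $\mathbf 1$ be the all-ones vector. The Euclidean norm is $\|a\|$, and $\|T\|_2=(\mathbb E|T|^2)^{1/2}$ for a random variable $T$.

### 2.1. Neural Networks and Mask-only Rules

A network has $L$ hidden layers of width $p$ and no bias parameters:
$$u^{(0)}=x\in\mathbb R^d,\qquad u^{(k)}=[W_ku^{(k-1)}]_+,\qquad h(x)=w^Tu^{(L)}.$$
Each weight survives independently with probability $\rho$. The *view* consists of $x$, the mask and the surviving weights.

A **mask-only rule** $T$ is any measurable function of the view and of independent randomness. There is no computational restriction. Its bias is $|\mathbb ET-h(x)|$ and its mean squared error is $\mathbb E(T-h(x))^2$.

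Truthful dropout is not mask-only. In each hidden layer it applies ordinary dropout to the preceding noisy layer, and then multiplies each unit's deviation from $u^{(k)}$ by an independent random sign. The deviations are thus centered and uncorrelated. Since ReLU is 1-Lipschitz, their variances satisfy
$$\bar v^{(k)}\le W_k^{\circ2}\big(\rho^{-1}\bar v^{(k-1)}+\kappa\,(u^{(k-1)})^{\circ2}\big),\tag{1}$$
and the same bound holds at the output. This is the recursion of Theorem 5 of Mou et al. (2018), in our notation. Removing its constants, define $v^{(0)}=0$ and
$$v^{(k)}=W_k^{\circ2}\big(v^{(k-1)}+(u^{(k-1)})^{\circ2}\big),\qquad V(h,x)=(w^{\circ2})^T\big(v^{(L)}+(u^{(L)})^{\circ2}\big).$$

A rule has **ratio** $R$ if
$$\mathbb E(T-h(x))^2\le R\,V(h,x)\quad\text{for all weights and all }x.$$
By (1), truthful dropout has ratio $\rho^{-(L+1)}$, whatever the width.

For $L=1$, let $a_j$ be the entrywise product of $x$ and row $j$ of $W_1$, and let $s_j=\mathbf 1^Ta_j$. Then
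$$h(x)=\sum_jw_j[s_j]_+,\qquad V(h,x)=\sum_jw_j^2\big(\|a_j\|^2+[s_j]_+^2\big).$$
The idealized variance in Section 5 of Mou et al. has $s_j^2$ in place of $[s_j]_+^2$. Our one-hidden-layer proofs cover both versions. When discussing a single unit, we write $a\in\mathbb R^d$ and $s=\mathbf 1^Ta$, and subscripts then denote coordinates.

## 3. Framework of Lower Bounds for Mask-only Rules

We compare two distributions on weights whose views are close. Let $\mathsf H^2(Q_0,Q_1)=\int(\sqrt{dQ_0}-\sqrt{dQ_1})^2$. The Hellinger distance $\mathsf H$ is a metric, its square is subadditive over products, and $\mathrm{TV}\le\mathsf H\le\sqrt{2\,\mathrm{TV}}$. The Cauchy–Schwarz inequality gives
$$|\mathbb E_1T-\mathbb E_0T|\le\mathsf H(Q_0,Q_1)\Big(\sqrt{\mathbb E_0T^2}+\sqrt{\mathbb E_1T^2}\Big).\tag{2}$$
Derumigny & Schmidt-Hieber (2023) develop inequalities of this kind for bias–variance trade-offs.

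The relevant constant is
$$\beta=\inf_F\ \sup_{t\in\mathbb R}\big||t|-F(t)\big|,$$
where $F$ ranges over real entire functions of exponential type at most 1. It equals Bernstein's constant of polynomial approximation (see Lubinsky, 2007), so $\beta=0.28016\ldots$ (Varga & Carpenter, 1985). We need a primal and a dual form.

**Lemma 1.** *Let $\delta\in(0,1)$.*

*(a) There is a real function $F$ with $\sup_t|F(t)-[t]_+|\le(1+\delta)\beta/2$ and $F''(t)=\int_{-1}^1e^{i\omega t}g(\omega)\,d\omega$ for some $g\in L^1$.*

*(b) There are probability measures $\nu_0,\nu_1$ with finite second moments whose characteristic functions agree on $[-1,1]$ and for which $\int[t]_+\,d(\nu_1-\nu_0)\ge(1-\delta)\beta$.*

Dropout hides high frequencies in the distribution of a pre-activation. Part (b) therefore yields two units that are hard to distinguish.

**Lemma 2.** *For each $\delta\in(0,1)$ there are $c,C$, depending on $q$ and $\delta$, with the following property. If $\Lambda\ge C$ and $d\ge C\Lambda$, there are laws $\Pi_0,\Pi_1$ on $\{a:\|a\|\le1,\ |s|\le C\sqrt\Lambda\}$ such that*
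$$\mathbb E_1[s]_+-\mathbb E_0[s]_+\ge(1-\delta)\beta\sqrt{\kappa/\Lambda},\qquad\mathbb E_0s^2,\ \mathbb E_1s^2\le1,$$
*and whose views satisfy $\mathsf H^2\le e^{-(1+c)\Lambda}$.*

The difference in means is polynomially small in $\Lambda$, while the distance between views is exponentially small. A wide layer can amplify the first and keep the second negligible.

**Proposition 1.** *Let $p\ge C$, $d\ge C\log p$ and $x=\mathbf 1$. There are two laws on one-hidden-layer networks, labelled $+$ and $-$ and sharing a fixed output vector $w$, under which, surely,*
$$|h(x)\mp1|\le p^{-1/3},\qquad V(h,x)\le C\log p/p.$$
*Their views satisfy $\mathsf H\le p^{-c}$.*

## 4. Bias and Variance of Mask-only Dropout

### 4.1. Exact Truthfulness

A crude unbiased rule evaluates a unit only when all its weights survive, and divides by the probability of that event. Its exponential cost is necessary.

**Theorem 1.** *Let $L=1$ and $d\ge4$. For every width, the infimum $R^0$ of the ratios of unbiased mask-only rules satisfies*
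$$\frac{\rho^{-(d-1)}}{16d^2}-\frac12\le R^0\le\rho^{-(d+1)}.$$

### 4.2. The Optimal Trade-off

Allowing a small bias removes the dependence on $d$. For one unit, let $S$ be the set of surviving coordinates and define
$$Y=\rho^{-1}\sum_{j\in S}a_j,\qquad A_j(\omega)=\frac{e^{i\omega a_j}-q}{\rho}.$$
Ordinary dropout returns $[Y]_+$. The product $\prod_{j\in S}A_j(\omega)$ has mean exactly $e^{i\omega s}$, so each frequency can be corrected separately. This parallels unbiased estimation of entire functions of a Gaussian mean (Stefanski, 1989).

**Lemma 3.** *Let $F$ be real, with $F''(t)=\int e^{i\omega t}g(\omega)\,d\omega$ and $g\in L^1$. The mask-only unit*
$$U_F=F(Y)+\operatorname{Re}\int\frac{e^{i\omega Y}-\prod_{j\in S}A_j(\omega)}{\omega^2}\,g(\omega)\,d\omega$$
*has mean $F(s)$. If $\|a\|\le1$, then $\|U_F-F(Y)\|_2\le C\int|g(\omega)|e^{\kappa\omega^2/2}\,d\omega$.*

Given a mask-only unit $U_j$ for each row, we apply ordinary dropout to the output weights. By independence,
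$$T=\rho^{-1}\!\!\sum_{j:\,w_j\text{ survives}}\!\!w_jU_j\quad\text{satisfies}\quad\mathbb ET=\sum_jw_j\mathbb EU_j,\quad\operatorname{Var}T\le\rho^{-1}\sum_jw_j^2\,\mathbb EU_j^2.\tag{3}$$
With a rescaling of the function from Lemma 1(a), this rule is asymptotically optimal.

**Theorem 2.** *Let $B\ge1$ and $\Lambda=\log(pB)$. Consider one-hidden-layer networks and inputs with*
$$|w_j|\le1/p,\qquad\|a_j\|\le1,\qquad|s_j|\le\Lambda\qquad\text{for all }j.$$
*Suppose $\Lambda\to\infty$ and $d/\Lambda\to\infty$. Among mask-only rules with mean squared error at most $B$ on this class, the optimal worst-case bias is*
$$(1+o(1))\,\frac\beta2\sqrt{\frac{\kappa}{\log(pB)}}.$$
*For $B=1$, this is also the optimal worst-case root mean squared error.*

Taking $p=1$ shows that bias $\epsilon$ in one unit costs mean squared error $\exp((1+o(1))\kappa\beta^2/(4\epsilon^2))$. Taking $B=1$ shows that width reduces the error only as $1/\sqrt{\log p}$. On the same class, truthful dropout has root mean squared error $O(\log p/\sqrt p)$.

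### 4.3. Bounds without Norm Assumptions

The preceding rule must know an upper bound on $\|a\|$. The view does not supply one, since a dropped weight can be arbitrarily large. The next lemma adapts to the unknown scale.

**Lemma 4.** *For each integer $k\ge1$ there is a mask-only unit $U$ such that, for every $d$ and $a\in\mathbb R^d$,*
$$|\mathbb EU-[s]_+|\le C\|a\|/\sqrt k,\qquad|U-[Y]_+|\le C^k\|a\|\quad\text{for every mask}.$$

Let $R_L(p,d)$ be the infimum of the ratios of all mask-only rules.

**Theorem 3.** *Let $p\ge C$ and $d\ge C\log p$.*

*(a) With one hidden layer, $c\,p/\log p\le R_1(p,d)\le C\,p/\log p$.*

*(b) For $L\ge2$, we have $(1-o(1))p\le R_L(p,d)\le p$ as $p\to\infty$, uniformly in $L$ and $d$. The upper bound is attained by $T\equiv0$.*

For comparison, ordinary dropout with one hidden layer cannot have ratio below $q^2p/2$. Indeed, when $a_j=(1,-1,0,\ldots,0)$ and $w_j=1/p$, its bias is $q$ while $V=2/p$. So a logarithmic improvement is possible with one hidden layer, and it disappears with two.

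### 4.4. Deep Networks

For a network with $N$ weights, one can return $\rho^{-N}h(x)$ when every weight survives, and zero otherwise. This rule is unbiased and has second moment $\rho^{-N}h(x)^2$. In deep networks, its exponent is nearly optimal even if a large bias is allowed.

**Theorem 4.** *Let $d=p\ge C$, $41\le L\le p$ and $x=\mathbf 1$. There is a finite family of networks with hidden activations in $[0,1]$, output in $[-1,1]$, and truthful dropout variance at most $C/p$, with the following property. Every mask-only rule with bias at most $b<1-1/p$ throughout the family satisfies, on some member,*
$$\mathbb ET^2\ge(1-b-1/p)^2\rho^{-N'},\qquad N'=(L-40)\big(p-\lceil\sqrt p\,\rceil\big)^2.$$

Here $N=Lp^2+p$, so $N'/N\to1$ as $L\to\infty$. The zero rule already has bias at most 1. The networks compute a parity of bits stored in $N'$ different weights. Thus truthful dropout can assign a vanishing penalty to a network in which almost all weights are co-adapted.

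## 5. Consequences for Generalization Bounds

### 5.1. Comparing Training Loss and Test Loss

The penalty that a rule adds to the squared loss is
$$J_T(h;x,y)=\mathbb E(T-y)^2-(h(x)-y)^2.$$
For truthful dropout with one hidden layer, $0\le J_T\le\rho^{-2}V$. Nonnegativity lets the penalty serve as an offset. The upper bound ensures that a good network with small $V$ has small training loss.

**Theorem 5.** *Let $L=1$, $p\ge C$, $d\ge C\log p$ and $1/p\le v\le1$. Then*
$$\inf_{T\text{ mask-only}}\ \ \sup_{\substack{|h(x)|\le1,\ V(h,x)\le v\\ y\in\{-1,1\}}}|J_T(h;x,y)|=\Theta\left(\min\left\{1,\sqrt{\frac{pv}{\log p}}\right\}\right).$$

Mou et al. define $\varepsilon_{gen}$ as the population loss minus the expected perturbed training loss. If the data distribution is a point mass at $(x,y)$, then $\varepsilon_{gen}=-J_T$ for every sample size. Each mask-only rule therefore has an instance with either a penalty or a nonvanishing generalization gap of the order above. At $v=1/p$ this order is $1/\sqrt{\log p}$. At $v=\log p/p$ it is already constant, although the penalty of truthful dropout still tends to zero.

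### 5.2. Discussion about the Bounds

**The activation matters.** For GELU, $F(t)=t\Pr(N(0,1)\le t)$, Lemma 3 applies with $g(\omega)=(1+\omega^2)e^{-\omega^2/2}/(2\pi)$. If $q<1/2$ and $\|a\|\le1$, it gives an exactly unbiased mask-only unit whose variance is bounded independently of $d$. The example proving Theorem 1 rules this out for ReLU at every $q>0$.

**Scope.** The bounds concern one mask and worst-case weights. They do not say that training reaches these weights, and Theorem 5 concerns the value of the objective rather than the risk of its minimizer. The leading constant is determined in Theorems 2 and 3(b), but not in Theorem 3(a).

## 6. Conclusion

The variance guarantee of truthful dropout depends on access to the dropped weights. Without that access, and once $d\ge C\log p$, the worst-case mean squared error exceeds the variance bound by a factor of order $p/\log p$ with one hidden layer, and of order $p$ with more. The leading constant in the first case remains open, as does the trade-off on networks produced by training.

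## Appendix A. Proofs for Section 3

All lower bounds use $x=\mathbf 1$.

### A.1. Proof of Lemma 1

Choose an even Schwartz probability density $\chi$ that is maximal at 0 and has Fourier support in $[-1/2,1/2]$. The normalized square of the Fourier transform of a nonnegative even bump on $[-1/4,1/4]$ is one example.

Put $G=|\cdot|*\chi$. Since $G''=2\chi$, the function $G$ is entire of type at most $1/2$. Also, $G(t)-|t|$ vanishes at infinity. For $0<\eta<1/2$, the window $\psi(t)=\chi(\eta t)/\chi(0)$ has type at most $\eta$ and takes values in $[0,1]$. It tends to 1 locally uniformly as $\eta\to0$.

(a) Take $F_0$ of type at most 1 within $\beta+\eta$ of $|t|$, and set $F_1=G+\psi(F_0-G)$. Then
$$F_1-|t|=\psi(F_0-|t|)+(1-\psi)(G-|t|)$$
has supremum norm at most $\beta+o(1)$ as $\eta\to0$. The function $\psi(F_0-G)$ is square integrable and has type at most $1+\eta$. By the Paley–Wiener theorem, $F_1''$ is therefore the Fourier integral of an $L^1$ function supported in $[-1-\eta,1+\eta]$. For small $\eta$, take
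$$F(t)=\tfrac12\big(t+(1+\eta)F_1(t/(1+\eta))\big).$$

(b) Let $\mathcal B\subset C_0(\mathbb R)$ consist of the real entire functions of type at most 1 that vanish at infinity. The distance from $|t|-G$ to $\mathcal B$ is at least $\beta$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ of total variation norm at most 1 that annihilates $\mathcal B$ and satisfies $\int(|t|-G)\,d\nu\ge\beta$.

The measure $\nu'=\psi\nu$ has all moments. For $|\omega|\le1-\eta$, the functions $\psi\cos\omega t$, $\psi\sin\omega t$ and $\psi G$ belong to $\mathcal B$. Hence the Fourier transform of $\nu'$ vanishes on that interval, and
$$\int|t|\,d\nu'=\int\psi(|t|-G)\,d\nu\ge\beta-o(1).$$
In particular, $\nu'$ has zero mass and zero first moment. Its positive and negative parts have equal mass, at most $1/2$. Normalizing them gives probability measures whose means of $[t]_+$ differ by at least $\beta-o(1)$. Multiply the variable by $1-\eta$ and take $\eta$ small. ∎

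### A.2. Proof of Lemma 2

Constants in this proof may depend on $\delta$. Fix $\tau<1$ with $\tau^4\ge1-\delta/2$. Take $\nu_0,\nu_1$ from Lemma 1(b) with gap at least $\tau\beta$. Set
$$\sigma^2=\tau^4\kappa,\qquad\Omega=\tau^{-3}\sqrt{\Lambda/\kappa},\qquad\text{so that}\quad\sigma^2\Omega^2=\Lambda/\tau^2.$$

*A reference prior.* Given $s$, let
$$a=\frac sd\mathbf 1+\frac\tau{\sqrt d}(\xi-\bar\xi\mathbf 1),\qquad\xi\sim N(0,I_d),$$
where $\bar\xi$ is the average coordinate of $\xi$. The coordinates of $a$ sum to $s$.

Suppose $k$ coordinates survive, with $0<k<d$. Then $d$ times their average has law $N(s,\tau^2(d-k)/k)$. Their deviations from that average are independent of it and do not involve $s$. Under the prior $\gamma=N(0,K^2)$ on $s$, the posterior is therefore Gaussian with variance
$$\Big(K^{-2}+\frac{k}{\tau^2(d-k)}\Big)^{-1}.$$
Call a mask *typical* if $0<k<d$ and $(d-k)/k\ge\tau\kappa$. Atypical masks have probability at most $2e^{-cd}$. Fix $K$ large enough that the posterior variance is at least $\sigma^2$ for every typical mask.

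*The two priors.* Define $\pi_i$ as follows. Draw $t\sim\nu_i$ and put $s=t/\Omega$. Keep this value with probability $r(s)=(1-1/\Omega)e^{-s^2/(2K^2)}$, and otherwise redraw $s$ from $\gamma$. Let $\bar\nu$ be the image of $\nu_1-\nu_0$ under $t\mapsto t/\Omega$. Then
$$\pi_i\ge\gamma/\Omega,\qquad\pi_1-\pi_0=r\bar\nu-\Big(\int r\,d\bar\nu\Big)\gamma.$$
The Fourier transform of $\bar\nu$ is bounded by 2 and vanishes on $[-\Omega,\Omega]$. By Fourier inversion, every Gaussian density $f$ of variance at least $\sigma^2$ satisfies
$$\Big|\int f\,d\bar\nu\Big|\le\frac1\pi\int_{|\omega|>\Omega}e^{-\sigma^2\omega^2/2}\,d\omega\le Ce^{-\Lambda/(2\tau^2)}.\tag{4}$$

*The views.* Let $Q,Q_0,Q_1$ be the laws of the view under $\gamma,\pi_0,\pi_1$. Write $\gamma(s)$ for the reference density. For a view $o$ with a typical mask, let $f_o$ be the reference posterior density. By Bayes' formula, the likelihood of $s$ relative to $Q$ is $f_o(s)/\gamma(s)$. Since $r/\gamma$ is constant,
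$$\frac{d(Q_1-Q_0)}{dQ}(o)=(1-1/\Omega)\sqrt{2\pi}\,K\int(f_o-\gamma)\,d\bar\nu.$$
Bound (4) applies to both densities, and $dQ_i/dQ\ge1/\Omega$. Therefore
$$\mathsf H^2(Q_0,Q_1)\le C\Omega e^{-\Lambda/\tau^2}+4e^{-cd}.$$

*The moments.* As $\Lambda\to\infty$, dominated convergence and (4) give
$$\Omega\int[s]_+\,d(\pi_1-\pi_0)\longrightarrow\int[t]_+\,d(\nu_1-\nu_0)\ge\tau\beta.$$
The gap is thus at least $(\tau^4-o(1))\beta\sqrt{\kappa/\Lambda}$. The probability of a redraw tends to zero, so $\int s^2\,d\pi_i\to0$.

*Truncation.* We have $\pi_i(|s|>2K\sqrt\Lambda)\le2e^{-2\Lambda}$ and $\|a\|^2\le s^2/d+\tau^2\|\xi\|^2/d$. For $d\ge C\Lambda$, the chi-square tail bound shows that
$$|s|\le2K\sqrt\Lambda\quad\text{and}\quad\|a\|\le1$$
hold with probability at least $1-3e^{-2\Lambda}$. Replace $a$ by zero when they fail, and call the resulting laws $\Pi_i$.

This changes each view law by $O(e^{-\Lambda})$ in $\mathsf H$. By Cauchy–Schwarz, it changes each mean of $[s]_+$ by $O(e^{-\Lambda})$. It does not increase second moments. Since $\tau^{-2}>1$, all claims follow for large $C$. ∎

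### A.3. Proof of Proposition 1

Apply Lemma 2 with $\delta=1/2$ and $\Lambda=\log p$. Let $\Delta\ge c/\sqrt{\log p}$ be its gap, and put $m=\lfloor p/2\rfloor$. Give $m$ units the output weight $1/(m\Delta)$ and another $m$ units the output weight $-1/(m\Delta)$. Set any remaining unit to zero.

For the $+$ law, draw the rows independently, from $\Pi_1$ in the first group and from $\Pi_0$ in the second. For the $-$ law, exchange $\Pi_0$ and $\Pi_1$. Then
$$\mathsf H^2\le p^{-c},\qquad\mathbb E_\pm h(x)=\pm1,\qquad\operatorname{Var}_\pm h(x)\le\frac{2}{m\Delta^2}.$$
The sum $\sum_js_j^2$ has mean at most $2m$ and variance $O(m\log p)$. By Chebyshev's inequality, the event
$$|h(x)\mp1|\le p^{-1/3},\qquad\sum_js_j^2\le3m$$
fails with probability $O(p^{-1/3}\log p)$. Condition each law on this event, which changes $\mathsf H$ by a polynomially small amount. On the event, $V\le5/(m\Delta^2)\le C\log p/p$. ∎

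## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 1

For the upper bound, use $U=\rho^{-d}[s]_+1\{|S|=d\}$ in (3).

For the lower bound, use one unit with output weight 1 and set the others to zero. Let $k\in\{d-1,d\}$ be even. Give $a$ the coordinates $\epsilon_1/\sqrt k,\ldots,\epsilon_k/\sqrt k$, padded with zero if necessary. Under the two priors, the signs $\epsilon_j$ are uniform subject to their product being $+1$ or $-1$, respectively. Both priors have $\|a\|=1$ and $\mathbb Es^2=1$.

The second difference of $j\mapsto|k-2j|$ is 4 at $j=k/2$ and zero elsewhere. Summing by parts twice, the two means of $[s]_+$ differ by
$$\frac{2^{-k}}{\sqrt k}\Big|\sum_j(-1)^j\binom kj|k-2j|\Big|=\frac{2^{2-k}}{\sqrt k}\binom{k-2}{k/2-1}\ge\frac1{\sqrt2\,k}.$$

Every proper subset of the signs is uniform under both priors. The views therefore agree in law except on the event that all $k$ coordinates survive, which has probability $\rho^k$. An unbiased rule of ratio $R$ has $\mathbb ET^2\le1+2R$ under either prior. Cauchy–Schwarz on that event gives
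$$\frac1{\sqrt2\,k}\le2\rho^{k/2}\sqrt{1+2R},$$
which rearranges to the claim. ∎

### B.2. Proof of Lemma 3

For each mask, both terms in the numerator equal $1+i\omega Y+O(\omega^2)$ near zero, so the integral exists. Independence gives $\mathbb E\prod_{j\in S}A_j=\prod_j(q+\rho A_j)=e^{i\omega s}$. Also,
$$F(t)=F(0)+F'(0)t+\int\frac{1+i\omega t-e^{i\omega t}}{\omega^2}\,g(\omega)\,d\omega.$$
Substituting $t=Y$ and using $\mathbb EY=s$ proves $\mathbb EU_F=F(s)$.

Let $\zeta_j=\rho^{-1}1\{j\in S\}-1$. These variables are independent and centered, with variance $\kappa$, and
$$e^{-i\omega s}\prod_{j\in S}A_j=\prod_j\big(1+\zeta_j(1-e^{-i\omega a_j})\big).$$
Suppose $\|a\|\le1$ and expand the product. By orthogonality, its terms of degree at least two have total squared norm at most
$$\sum_{k\ge2}(\kappa\omega^2)^k/k!\le\kappa^2\omega^4e^{\kappa\omega^2}.$$
Its linear term is within $\sqrt\kappa\,\omega^2/2$ of $i\omega(Y-s)$ in $L^2$. Finally, $\mathbb E(Y-s)^4\le C$, so $e^{i\omega(Y-s)}$ is within $C\omega^2$ of $1+i\omega(Y-s)$ in $L^2$. Hence
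$$\Big\|e^{i\omega Y}-\prod_{j\in S}A_j\Big\|_2\le C\omega^2e^{\kappa\omega^2/2}.$$
Minkowski's integral inequality completes the proof. ∎

### B.3. Proof of Theorem 2

Fix $\delta\in(0,1)$. Constants may depend on it.

*Lower bound.* Set $w_j=1/p$ and draw all rows independently from $\Pi_0$, or all from $\Pi_1$, as in Lemma 2. These networks belong to the class for large $\Lambda$. Their views satisfy
$$\mathsf H^2\le pe^{-(1+c)\Lambda}=e^{-c\Lambda}/B.$$
An admissible rule has $\|T\|_2\le\sqrt B+\Lambda$. By (2), its two means differ by at most $2(1+\Lambda)e^{-c\Lambda/2}$. The two means of $h(x)$ differ by at least $(1-\delta)\beta\sqrt{\kappa/\Lambda}$. The worst-case bias is therefore at least $(1-\delta-o(1))\frac\beta2\sqrt{\kappa/\Lambda}$.

*Upper bound.* Take $F$ from Lemma 1(a) and put $\Omega=\sqrt{(1-\delta)\Lambda/\kappa}$. Apply Lemma 3 to $F(\Omega t)/\Omega$, whose function $g$ is supported in $[-\Omega,\Omega]$ and has $L^1$ norm $O(\Omega)$. Each unit has bias at most $(1+\delta)\beta/(2\Omega)$ and second moment at most $C\Lambda^2e^{(1-\delta)\Lambda}$.

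By (3), the network obeys the same bias bound and has variance at most $C\Lambda^2e^{-\delta\Lambda}B$. Its mean squared error is thus at most $B$ for large $\Lambda$. Letting $\delta\to0$ proves the first claim.

When $B=1$, this variance is negligible compared with $1/\Lambda$. Since root mean squared error is at least bias, the last claim follows. ∎

### B.4. Proof of Lemma 4

At each frequency, we randomly mark the large coordinates and switch the estimator off if too many are marked. The difficulty is that marked coordinates may have been dropped. We handle them with the binomial smoothing used to estimate unseen species (Efron & Thisted, 1976; Orlitsky et al., 2016).

*Step 1: a test for emptiness.* Let $n=C_1k$, where $C_1$ is a large integer, and let $M\sim\operatorname{Bin}(n,\rho)$. Define
$$\phi(j)=(-\kappa)^j\Pr(M\ge j),\qquad\Phi(l)=\mathbb E\,\phi(\operatorname{Bin}(l,\rho)).$$
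Then $\phi(0)=\Phi(0)=1$, and $\phi(j)=0$ for $j>n$. For $l\ge1$,
$$\Phi(l)=q^l\,\mathbb E\sum_{j\le M}(-1)^j\binom lj=q^l\,\mathbb E(-1)^M\binom{l-1}M=\frac{q^l}{2\pi i}\oint_{|z|=q^{-1/2}}\Big(\frac{qz-1}{z-1}\Big)^n\frac{z^{l-1}}{z-1}\,dz.$$
On this circle, $|qz-1|=\sqrt q\,|z-1|$. With $\theta=\sqrt q$, we obtain
$$|\Phi(l)|\le C\theta^{n+l}\qquad(l\ge1).\tag{5}$$

*Step 2: one frequency.* Fix $\omega>0$. Mark each coordinate independently, and independently of the mask, with probability
$$\alpha_j=\min\{1,\ 2q\omega^2a_j^2/\rho^2\}.$$
Let $D$ be the marked set and write $a(I)=\sum_{j\in I}a_j$. Define
$$Z=\prod_{j\in S\setminus D}A_j\ \sum_{I\subseteq S\cap D,\ |I|\le k}\rho^{-|I|}e^{i\omega a(I)}\phi(|S\cap D|-|I|).$$
Let $E_\omega$ be the average of $Z$ over the marks. Only surviving coordinates appear, so $E_\omega$ is a function of the view.

Averaging over the mask with $D$ fixed gives
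$$e^{i\omega a(D^c)}\sum_{I\subseteq D,\ |I|\le k}e^{i\omega a(I)}\Phi(|D|-|I|).$$
The term $I=D$ contributes $e^{i\omega s}1\{|D|\le k\}$. The other terms occur only if $D\ne\emptyset$. By (5) and the binomial theorem, their total modulus is at most
$$C\theta^n\sum_{j\le k}\binom{|D|}j\theta^{|D|-j}\le C\theta^n(1-\theta)^{-k}\le1/k,$$
provided $C_1$ is large enough. Markov's inequality now gives
$$|\mathbb EE_\omega-e^{i\omega s}|\le\Pr(|D|>k)+\frac{\Pr(D\ne\emptyset)}k\le C\min\Big\{1,\frac{\omega^2\|a\|^2}k\Big\}.\tag{6}$$

*Step 3: size of the estimate.* Fix the mask. The sum over $I$ in $Z$ vanishes if $|S\cap D|>n+k$. Otherwise its modulus is at most $2^{n+k}\rho^{-k}\max(1,\kappa)^n$. In both cases it is at most $C^k2^{-|S\cap D|}$.

Since $1\le|A_j|^2\le1+q\omega^2a_j^2/\rho^2$, we have $(1-\alpha_j)|A_j|\le1-\alpha_j/2$. The markings with $S\cap D\ne\emptyset$ therefore contribute to $E_\omega$ at most
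$$C^k\sum_{\emptyset\ne I\subseteq S}\ \prod_{j\in I}\frac{\alpha_j}2\prod_{j\in S\setminus I}\Big(1-\frac{\alpha_j}2\Big)\le C^k\min\Big\{1,\sum_j\alpha_j\Big\}$$
in modulus. The remaining contribution is $\prod_{j\in S}(1-\alpha_j)A_j$. Each of its factors has modulus at most 1 and is within $C\omega^2a_j^2$ of $e^{i\omega a_j/\rho}$. Telescoping the product yields
$$|E_\omega-e^{i\omega Y}|\le C^k\min\{1,\omega^2\|a\|^2\}.\tag{7}$$

*Step 4: integration.* Define
$$U=[Y]_++\frac1\pi\operatorname{Re}\int_0^\infty\frac{e^{i\omega Y}-E_\omega}{\omega^2}\,d\omega.$$
The identity $[t]_+=t/2+\pi^{-1}\int_0^\infty(1-\cos\omega t)\,\omega^{-2}\,d\omega$ gives
$$\mathbb EU-[s]_+=\frac1\pi\operatorname{Re}\int_0^\infty\frac{e^{i\omega s}-\mathbb EE_\omega}{\omega^2}\,d\omega.$$
Both claims follow from (6), (7) and $\int_0^\infty\min\{1,\omega^2r^2\}\,\omega^{-2}\,d\omega=2r$. ∎

### B.5. Proof of Theorem 3

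(a) Use the units of Lemma 4 in (3). The squared bias is at most
$$\frac Ck\Big(\sum_j|w_j|\,\|a_j\|\Big)^2\le\frac{CpV}k.$$
Also $\|U_j\|_2\le[s_j]_++(\sqrt\kappa+C^k)\|a_j\|$, so the variance is at most $C^kV$ after enlarging $C$. Taking $k=\lceil c\log p\rceil$ with $c$ small proves the upper bound.

For the lower bound, use Proposition 1. Since the views are within $o(1)$ in total variation, under one of the two laws $T$ fails to have the sign of $h(x)$ with probability at least $1/2-o(1)$. Its average squared error under that law is at least $1/2-o(1)$, while $V\le C\log p/p$.

(b) Cauchy–Schwarz gives $h(x)^2\le pV(h,x)$, so the zero rule has ratio $p$.

For the lower bound, start from a network $h_1$ of Proposition 1, and write $V_1=V(h_1,x)$. Use its output vector as every row of $W_2$, and set all later weights to $1/p$. The added weights are deterministic and common to both laws, so the distance between views is unchanged. The resulting network satisfies
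$$h(x)=[h_1(x)]_+,\qquad V(h,x)\le\frac{V_1}p+\frac{h(x)^2}{p-1}.$$
Suppose $T$ has ratio $R\le p$. Under the $-$ law, $h(x)=0$, so $\mathbb ET^2\le C\log p/p$. Hence $\Pr(|T|>p^{-1/3})=o(1)$ under that law, and therefore under both.

Under the $+$ law, the average squared error is then at least $1-o(1)$, while $V\le(1+o(1))/p$. Thus $R\ge(1-o(1))p$. ∎

### B.6. Proof of Theorem 4

In the input and in every hidden layer except the last, reserve $\lceil\sqrt p\,\rceil$ units with clean value 1. Each reserved hidden unit averages the preceding reserved units. Constant terms below are implemented by the same average. Put $P=p-\lceil\sqrt p\,\rceil$ and $L'=L-40$, and set
$$m=2\lceil p^{1/5}\rceil,\qquad M=m^{39}\ge p^7,\qquad\eta=P^2/M.$$

*Storing bits.* In the first $L'$ layers, connect the $P$ unreserved units completely to those of the preceding layer. Give edge $e$ the weight $(1-\eta\epsilon_e)/P$, where $\epsilon_e\in\{0,1\}$. There are $N'=L'P^2$ such bits; let $\Sigma$ be their sum.

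Let $t_0$ be the average unreserved activation in layer $L'$. It equals the average of $\prod_e(1-\eta\epsilon_e)$ over all paths. Each edge lies on a fraction $P^{-2}$ of the paths, so the Bonferroni inequalities give
$$t_0=1-\Sigma/M+r,\qquad0\le Mr\le\tfrac12M\eta^2L'^2\le\frac1{2p}.$$

*Reading their parity.* We compose sawtooth functions, as in Telgarsky (2016). Let $z_m(t)=\operatorname{dist}(mt,2\mathbb Z)$. Composition multiplies the indices, and on $[0,1]$,
$$z_m(t)=m[t]_++2m\sum_{j=1}^{m-1}(-1)^j[t-j/m]_+.$$
Each of the next 39 layers contains $\lfloor P/m\rfloor$ copies of each of these $m$ hinges. The following layer reads their averages. This implements $t_k=z_m(t_{k-1})$, and so $t_{39}=z_M(t_0)$.

The last hidden layer contains $\lfloor p/2\rfloor$ copies each of $t_{39}$ and $1-t_{39}$. The output is the difference of their averages, $1-2t_{39}$. All unused weights are zero. Since $M$ is even,
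$$|h(x)-(-1)^\Sigma|\le1/p.$$

*Truthful variance.* All clean activations lie in $[0,1]$. Every hidden row has squared norm $O(m^4/p+p^{-1/2})=O(p^{-1/5})$, and $\|w\|^2=O(1/p)$. For large $p$, induction in (1) bounds every hidden variance by 1. The output variance is therefore $O(1/p)$.

*The lower bound.* Draw the bits uniformly subject to $\Sigma$ being even, or subject to it being odd. The views agree in law unless all $N'$ storage weights survive, which has probability $\rho^{N'}$. The two means of $T$ differ by at least $2(1-1/p-b)$. By Cauchy–Schwarz, they differ by at most $2\rho^{N'/2}\max\|T\|_2$, where the maximum is over the family. ∎

## Appendix C. Proof of Theorem 5

Since $|h(x)-y|\le2$, we have
$$|J_T|\le\|T-h(x)\|_2^2+4\|T-h(x)\|_2.$$
If $pv\le\log p$, Theorem 3(a) gives the upper bound. Otherwise use the zero rule, for which $|J_T|\le3$.

For the lower bound, multiply the output weights in Proposition 1 by
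$$\mu=c\min\{1,\sqrt{pv/\log p}\}.$$
For small $c$, all resulting networks have $|h(x)|\le1$ and $V\le v$. Since $v\ge1/p$, we also have $\mu\ge c/\sqrt{\log p}$.

Suppose $|J_T|\le\mu/2$ on these networks for both labels. The identity
$$J_T=\mathbb ET^2-h(x)^2-2y\,(\mathbb ET-h(x))$$
then gives $|\mathbb ET-h(x)|\le\mu/4$ and $\mathbb ET^2\le2$. Consequently,
$$\mathbb E_+T-\mathbb E_-T\ge2\mu(1-p^{-1/3})-\mu/2\ge\mu.$$
By (2), the same difference is at most $2\sqrt2\,p^{-c}$. This is a contradiction for large $p$. ∎
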